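# Sharp Stability Limits of Ordered Subsets With Momentum for Sequential, Bit-Reversal, and Golden-Ratio Orders in Parallel-Beam CT

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ordered subsets (OS) with Nesterov's momentum is expected to reduce the cost at the rate $O(1/(nM)^2)$ after $n$ passes through $M$ subsets. It becomes unstable when $M$ is large, at a point that depends on the subset order. We locate that point, up to constant factors, in a classical model of parallel-beam computed tomography: $V$ equally spaced views, polynomial images of degree below $V$, least squares with inverse chord length weights, and no constraint. The limit is $M\asymp V^{1/3}$ for the sequential order and $M\asymp V^{2/5}$ for bit reversal with $M$ a power of two. Orders of golden-ratio type reach $M\asymp V^{1/2}$, and no cyclic order goes further. Below these limits, the unmodified algorithm attains the expected rate at every iteration on consistent data, with a constant independent of $V$ and $M$. Above them, arbitrarily small perturbations of the iterates can grow exponentially. Below the golden-ratio limit, the average over one pass converges to the exact minimizer for noisy data as well.**

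***Index Terms*—Bit reversal, computed tomography (CT), golden ratio, momentum, ordered subsets, parametric resonance, stability.**

## I. Introduction

Ordered subsets methods [1], [2] shorten iterative CT reconstruction by updating the image from one subset of the views at a time. Kim, Ramani, and Fessler [3] applied Nesterov's momentum [4] at every such update, and argued heuristically that $M$ subsets improve the rate by a factor $M^2$. Their experiments showed a large acceleration, but also instability for large $M$. The bit-reversal order [5] was much more stable than the sequential order. Their analysis, based on [6], covers random subsets with diminishing steps, and they left convergence under bit reversal as an open problem.

General finite-sum theory does not settle this question. The shuffling method of [7] applies momentum once per pass and has rate $O(1/n)$. For general smooth convex sums, randomized methods gain a factor $M$ in the rate [8]. This is optimal, and deterministic methods gain nothing in the worst case [9]. A gain of $M^2$ must therefore come from the structure of tomography. Momentum is known to diverge on some sums under random sampling [10], and Banman et al. [11] identified parametric resonance as a cause of divergence under periodic sampling. View ordering without momentum has been studied since Hamaker and Solmon [12]. Köhler [13] proposed a golden-ratio order, and rational versions are used in MRI [14]. These works do not give the number of subsets that momentum tolerates under a given order.

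This paper determines that number for the parallel-beam model of [12], restricted to the polynomial images that the views determine. Within this model, the problem posed in [3] has a sharp answer: bit reversal is stable up to order $V^{2/5}$ subsets and unstable beyond it. Changing only the order raises the limit to $V^{1/2}$, which is best possible among cyclic orders.

Section II describes the model, and Section III states the results. Sections IV and V prove stability and instability, respectively. Section VI discusses the scope of the results. The appendices contain the longer estimates.

## II. Problem

Let $\mathcal X$ be the space of real polynomials of degree less than $V$ on the unit disk, with the $L^2$ norm. For $0\le v<V$, let $(A_vx)(s)$ be the integral of $x$ along the chord with offset $s$ and normal angle $\theta_v=\pi v/V$. We minimize over $\mathcal X$ the cost

$$\Psi(x)=\frac1{2V}\sum_{v=0}^{V-1}\|y_v-A_vx\|_W^2+R(x),\tag{1}$$

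where $W(s)=1/(2\sqrt{1-s^2})$ is the inverse chord length. The stability theorem allows a weak roughness penalty

$$R(x)=\frac\beta2\int_{|r|\le1}\big(|\nabla x|^2-(r\cdot\nabla x)^2\big)\,dr,\qquad 0\le\beta\le V^{-3}.$$

The other theorems take $\beta=0$. We write $\hat x$ for the minimizer and $H=\nabla^2\Psi$.

The operator $\Pi_v=A_v^*WA_v$ averages an image along the chords of view $v$. Since $\Pi_v1=1$, the separable quadratic surrogate [2] of the data term has the identity as its diagonal majorizer, so the step size is one.

We use the following classical facts [12], [15], [16]. The space $\mathcal X$ is the orthogonal sum of $\mathcal X_1,\dots,\mathcal X_V$, where $\mathcal X_q$ consists of the orthogonal polynomials of degree $q-1$ and has dimension $q$. Each $\mathcal X_q$ is invariant under $\Pi_v$ and $\nabla^2R$. In its complex Zernike basis,

$$[\Pi_v]_{ll'}=\frac1q\,e^{2i(l-l')\theta_v}\quad(0\le l,l'<q),\qquad \nabla^2R=\beta(q^2-1)I.\tag{2}$$

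Let $V=bM$ with $b$ an integer. Subset $m$ contains the $b$ views $v\equiv m\pmod M$. Its cost $\Psi_m$ consists of their terms in (1) plus $R/M$, and $H_m=M\nabla^2\Psi_m$.

Throughout, $e(t)=e^{2\pi it}$, and $\|t\|_{\mathbb Z}$ is the distance from $t$ to the nearest integer.

## III. OS-Momentum Algorithms and Subset Orders

### A. The Algorithm

Table I gives the method. Without a constraint, the algorithms OS-mom1 and OS-mom2 of [3] both reduce to it.

**TABLE I. OS With Momentum**

| | |
|---|---|
| 1 | Initialize $x_0=z_0$ and $t_0=1$. For $k=0,1,\dots$: |
| 2 | $t_{k+1}=\big(1+\sqrt{1+4t_k^2}\big)/2$ |
| 3 | $x_{k+1}=z_k-M\nabla\Psi_{m_k}(z_k)$ |
| 4 | $z_{k+1}=x_{k+1}+\frac{t_k-1}{t_{k+1}}(x_{k+1}-x_k)$ |

An order $(m_k)$ is *cyclic* if it repeats one permutation of the subsets. We consider three such orders.

*1) Sequential:* $m_k=k\bmod M$.

*2) Bit reversal:* $M$ is a power of two, and $m_k$ is obtained by reversing the $\log_2M$ binary digits of $k\bmod M$.

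*3) Golden type:* $m_k=kg\bmod M$, where for some $\kappa\in(0,1)$

$$l\,\|lg/M\|_{\mathbb Z}\ge\kappa\qquad(1\le l<M).\tag{3}$$

If the continued fraction of the reduced fraction $g/M$ has partial quotients at most $K$, then (3) holds with $\kappa=1/(K+2)$. Thus $\kappa=1/5$ is available when $g$ and $M$ are consecutive Fibonacci numbers. It is also available for every power of two $M$, since some odd $g$ then gives $K\le3$ [17].

### B. Stability

The difference of two runs on the same data satisfies

$$x_{k+1}=(I-H_{m_k})\big(x_k+(1-d_k)(x_k-x_{k-1})\big),\tag{4}$$

with $x_{-1}=x_0$ and $d_k=1-(t_{k-1}-1)/t_k$ for $k\ge1$. Since $t_k-t_{k-1}\to1/2$, we have $kd_k\to3$.

Call (4) with $d_k=0$ the *limit recursion*. Let $\mathcal T$ be its matrix over one pass, acting on pairs of consecutive iterates, and let $\rho$ be the spectral radius of $\mathcal T$. The method is *stable* if $\rho<1$ and *unstable* if $\rho>1$.

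*Lemma 1:* Consider a run of Table I with a cyclic order and arbitrary data.

(a) If $\rho<1$, then $x_k=c_k+O(1/k)$, where $c_k$ is the unique $M$-periodic solution of the iteration with momentum coefficient one.

(b) If $\rho>1$ and $n$ is large enough, then almost every perturbation of $(x_{nM-1},x_{nM})$ gives $\limsup_k\|x_k\|^{1/k}>1$.

*Proof:* Pass $n$ has matrix $\mathcal T+O(1/n)$. In case (a), $I-\mathcal T$ is invertible, so $c_k$ exists and is unique. The deviation from it satisfies $s_{n+1}=(\mathcal T+O(1/n))s_n+O(1/n)$. A norm with $\|\mathcal T\|<1$ gives $s_n=O(1/n)$.

In case (b), split the state space into the spectral subspace for eigenvalues of modulus $\rho$ and its invariant complement. In suitable norms, $\mathcal T$ expands the first by at least $\rho_1$ and the second by at most $\rho_2$, where $1<\rho_2<\rho_1$. For large $n$, each pass preserves the cone where the first component dominates, and expands that component by at least $\rho_2$. Some perturbation therefore grows exponentially, and those giving a subexponential run lie in a proper affine subspace. ∎

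### C. Main Results

*Theorem 1:* Let $0\le\beta\le V^{-3}$. There are constants $c,C>0$ such that the method is stable in each of these cases:

(a) any cyclic order with $M\le cV^{1/3}$;

(b) bit reversal with $M\le cV^{2/5}$;

(c) an order of golden type with $M\le cV^{1/2}$.

In these cases, any two runs on the same data satisfy

$$\|x_k-x_k'\|_H^2\le\frac{C\|x_0-x_0'\|^2}{k^2}\qquad(k\ge1).\tag{5}$$

In particular, if $\beta=0$ and the data are consistent, meaning $\Psi(\hat x)=0$, then

$$\Psi(x_{nM})-\Psi(\hat x)\le\frac{C\|x_0-\hat x\|^2}{(nM)^2}\qquad(n\ge1).\tag{6}$$

The constants are absolute in (a) and (b), and depend only on $\kappa$ in (c).

*Theorem 2:* Let $\beta=0$. There is an absolute constant $C'$ such that the method is unstable in each of these cases:

(a) the sequential order with $M\ge2.2\,V^{1/3}$;

(b) bit reversal with $M\ge C'V^{2/5}$;

(c) any cyclic order with $M\ge2V^{1/2}$.

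Averaging the final pass was observed in [3] to reduce the error. For orders of golden type it removes the limit cycle exactly.

*Theorem 3:* In case (c) of Theorem 1, let $\beta=0$ and let the data be arbitrary. For $n\ge1$, the average $\bar x_n=\frac1M\sum_{l=0}^{M-1}x_{nM+l}$ satisfies

$$\Psi(\bar x_n)-\Psi(\hat x)\le\frac{C\|x_0-\hat x\|^2}{(nM)^2}+\frac{C_V\,\Psi(\hat x)}{n^2},\tag{7}$$

where $C$ is as in Theorem 1 and $C_V$ depends on $V$.

## IV. Stability Below the Limits

### A. Reduction to Blocks

Let $w(\psi)=(e(j\psi))_{j=0}^{J-1}$ and $U(\psi)=\operatorname{diag}w(\psi)$. Put $\psi_k=m_k/M$ and $w_k=w(\psi_k)$.

*Lemma 2:* The complexification of $\mathcal X_q$ splits into orthogonal blocks invariant under every $H_m$. Their dimensions $J$ are the nonzero numbers among $\lfloor q/b\rfloor$ and $\lceil q/b\rceil$, and each of these occurs. On a block,

$$H_{m_k}=\omega^2G_k,\qquad G_k=I+\nu(w_kw_k^*-I),\tag{8}$$

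where $\omega^2=1/q+\beta(q^2-1)$ and $\nu=1/(q\omega^2)$. Moreover $H=\omega^2I$ on the block.

*Proof:* Averaging (2) over $v\equiv m\pmod M$ gives $q^{-1}e((l-l')m/V)$ if $b$ divides $l-l'$, and zero otherwise. The blocks are the residue classes of $l$ modulo $b$. Since $J\le M$, the mean of $w(m/M)w(m/M)^*$ over $m$ is $I$. ∎

We have $1/q\le\omega^2\le\min(1,2/q)$, and $\nu=1$ when $\beta=0$. If $J\ge2$, then $J\le2q/b$.

### B. Subset Balance Over Time

For $1\le\Delta\le\Delta'$, call $(G_k)$ *$(\Delta,\Delta')$-balanced* if there are Hermitian matrices $E_k$ such that, for every interval $\mathcal I$ of indices,

$$G_k=I+E_{k+1}-E_k,\qquad\|E_k\|\le\Delta,\qquad\Big\|\sum_{k\in\mathcal I}G_kE_k\Big\|\le\Delta'(|\mathcal I|+\Delta).\tag{9}$$

*Lemma 3:* The sequence (8) is balanced with

(a) $\Delta=M$ and $\Delta'=O(M\log 2J)$ for any cyclic order;

(b) $\Delta\le2J$ and $\Delta'=O(J\log2J)$ for bit reversal;

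(c) $\Delta=J/\kappa$ and $\Delta'=O(J/\kappa^2)$ under (3).

*Proof:* See Appendix A. ∎

### C. Momentum as a Damped Oscillator

Put $u_k=\omega x_k$, $p_k=x_k-x_{k-1}$, and $s_k=(u_k,p_k)$. One step of (4) consists of three operations:

$$p\leftarrow(1-d_k)(I-\omega^2G_k)p,\qquad p\leftarrow p-\omega G_ku,\qquad u\leftarrow u+\omega p.\tag{10}$$

We call the last two the *undamped step*. For real $\omega$ its matrix $S$ is symplectic:

$$S^*\Omega S=\Omega,\qquad\Omega=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.$$

Let $\xi_k=(-\sin k\omega,\cos k\omega)^\top$. Scalar $2\times2$ matrices act blockwise on $(u,p)$, and $J\times J$ unitary matrices act on both components. Implied constants below do not depend on $J$.

*Lemma 4:* Let $(G_k)$ be $(\Delta,\Delta')$-balanced and let $\omega\in\mathbb C$. Consider a window of $P$ consecutive steps (10), numbered from zero, with

$$1\le P|\omega|\le4,\qquad|\omega|\Delta'\le\eta\le1,\qquad0\le d_k\le\eta|\omega|.$$

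The product of the first $k\le P$ steps is $e^{k\omega\Omega}+O(\eta)$. The undamped and damped matrices of the whole window are

$$T_0=e^{P\omega\Omega}+O(|\omega|\Delta),\qquad T=T_0(I-\Gamma)+O(\eta\sigma),\tag{11}$$

where $\Gamma=\sum_{k<P}(\omega^2+d_k)\xi_k\xi_k^\top$ and $\sigma=\sum_{k<P}(|\omega|^2+d_k)$.

*Proof:* See Appendix B. ∎

In the limit recursion, a window supplies damping of order $\omega$, whereas the error in $T_0$ has order $\omega\Delta$. The next lemma absorbs this larger error into a conserved energy. It requires successive windows to be related in a regular way. The underlying idea is Krein's strong stability of symplectic maps [19].

*Lemma 5:* There are absolute constants $\eta_0,C>0$ with the following property. Let $G_k\succeq0$ be $(\Delta,\Delta')$-balanced, with $0<\omega\le\eta_0/\Delta'$. Suppose that $1\le P\omega\le2$ and

$$G_{rP+k}=U_rG_kU_r^*\qquad(r\ge0,\ 0\le k<P)$$

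for unitary matrices $U_r$ that satisfy one of these conditions:

(A) $U_r=U^r$ with $\|U-I\|\le\eta_0$;

(B) $\|U_r-I\|\le\eta_0/\Delta$ for all $r$.

Then the limit recursion decays exponentially, and solutions of (4) satisfy $\omega^2\|x_k\|^2\le C\|x_0\|^2/k^2$.

*Proof:* See Appendix C. ∎

### D. Proof of Theorem 1

On a block with $J=1$, the method is Nesterov's method for $\omega^2|x|^2/2$ with $\omega^2\le1$. It satisfies $\omega^2|x_k|^2\le4|x_0|^2/(k+1)^2$ [18, Th. 4.4]. The characteristic roots of its limit recursion have modulus $\sqrt{1-\omega^2}<1$.

For $J\ge2$ we verify the hypotheses of Lemma 5, using Lemma 3 and $\omega J=O(\sqrt q/b)=O(M/\sqrt V)$.

*1) Any cyclic order:* Since $q\ge Jb/2$,

$$\omega\Delta'=O\Big(\frac{M\log2J}{\sqrt{Jb}}\Big)=O\Big(\sqrt{M^3/V}\Big).$$

For small $c$, choose a multiple $P$ of $M$ in $[1/\omega,2/\omega]$. Condition (A) holds with $U=I$.

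*2) Bit reversal:* Here $\omega\Delta'=O(M\log(2M)/\sqrt V)$, which is small for small $c$. Choose a power of two $P$ in $[1/\omega,2/\omega]$. If $P\ge M$, condition (A) holds with $U=I$. Otherwise

$$\psi_{rP+k}=\psi_{rP}+\psi_k,\qquad0\le\psi_{rP}<1/P\qquad(0\le k<P).\tag{12}$$

Take $U_r=U(\psi_{rP})$, so that $\|U_r-I\|\le2\pi J/P$. Since $P<M$ implies $q<2M^2$,

$$\Delta\|U_r-I\|=O(\omega J^2)=O(q^{3/2}/b^2)=O(M^5/V^2).$$

Thus (B) holds for small $c$.

*3) Golden type:* Here $\omega\Delta'=O(\kappa^{-2}M/\sqrt V)$. Put $\alpha=g/M$. Dirichlet's theorem gives an integer $1\le Q\le1/\omega$ with $\|Q\alpha\|_{\mathbb Z}\le\omega$. By (3), either $M$ divides $Q$ or $Q\ge\kappa/\omega$. In both cases a multiple $P$ of $Q$ in $[1/\omega,2/\omega]$ has $\|P\alpha\|_{\mathbb Z}\le2\omega/\kappa$. Take $U=U(P\alpha)$. Then $\|U-I\|\le4\pi J\omega/\kappa$, and (A) holds for small $c$.

Every block is therefore stable, and summing the block estimates gives (5). For consistent data and $\beta=0$, the run started at $\hat x$ is constant, which gives (6). ∎

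### E. Proof of Theorem 3

We first show that the periodic solution $c_k$ in Lemma 1 has mean $\hat x$. The error $h_k=c_k-\hat x$ is the unique periodic solution of

$$h_{k+1}=(I-H_{m_k})(2h_k-h_{k-1})-f_k,\qquad f_k=M\nabla\Psi_{m_k}(\hat x).$$

A least-squares gradient lies in the range of its Hessian. On a block, $f_k$ is therefore a scalar multiple of $w_k$. Since $g$ is coprime to $M$, we may write

$$f_k=\sum_{l=0}^{M-1}a_l\,e(-lk\alpha)\,w_k.$$

The optimality condition $\sum_{k<M}f_k=0$ gives $a_l=0$ for $l<J$.

By linearity, consider one term with $l\ge J$, and put $L=e(-l\alpha)U(\alpha)$. Then $f_{k+1}=Lf_k$ and $H_{m_{k+1}}=LH_{m_k}L^*$. Hence $L^*h_{k+1}$ is also a periodic solution, and uniqueness gives $h_{k+1}=Lh_k$. The mean of $h_k$ is thus fixed by $L$. None of the eigenvalues $e((j-l)\alpha)$, $0\le j<J$, equals one, so the mean is zero.

Let $x'_k$ be the run started at $\hat x$. Its error is linear in $(f_k)$. Also $\|f_k\|^2\le2M\Psi(\hat x)$, because $M\Psi_m$ is nonnegative with Hessian at most $I$. There are finitely many cyclic orders for each $V$, so Lemma 1(a) gives $\|\bar x'_n-\hat x\|_H^2\le C_V\Psi(\hat x)/n^2$. Combining this with (5) proves (7). ∎

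## V. Instability Above the Limits

This section proves Theorem 2. Now $\omega^2=1/q$ and $G_k=w_kw_k^*$.

### A. Any Cyclic Order

Take $q=V$, so that $J=M$. The $M$ vectors $w(m/M)$ are orthogonal. The coordinate along each one meets curvature $h=M/V$ once per pass and zero curvature otherwise. Over $M$ steps starting with that update, its position and velocity are multiplied by

$$\begin{pmatrix}1-Mh&M(1-h)\\-h&1-h\end{pmatrix}.$$

The characteristic polynomial has value $4-(M+2)h$ at $-1$. This is negative when $M\ge2\sqrt V$, so there is an eigenvalue below $-1$. This proves (c).

### B. The Sequential Order

Take $q=b+1$ and a block with $J=2$. For real $\zeta\ge1$, put $\phi=\pi/M$, $\mu_0=\zeta e^{-i\phi}$, and $\mu_1=\zeta e^{i\phi}$. Substitution shows that the sequence with components $\mu_j^{k+1}/(\mu_j-1)^2$, $j=0,1$, solves the limit recursion whenever

$$\chi(\zeta)\triangleq1+\frac2q\operatorname{Re}\frac{2\mu_1-1}{(\mu_1-1)^2}=0.$$

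The function $\chi$ is continuous on $[1,\infty)$ and tends to one. Also

$$\chi(1)=1-\frac{2-\cos\phi}{2q\sin^2(\phi/2)}\le1-\frac{2M^2}{\pi^2(b+1)}\le1-\frac{M^3}{\pi^2V}.$$

This is negative when $M\ge2.2V^{1/3}$. Then $\chi$ has a root $\zeta>1$, which proves (a).

### C. The Bit-Reversal Order

Bit reversal suppresses the preceding resonance. A weaker one remains in blocks of growing dimension. It is a collision of eigenvalues of opposite Krein signature [19]. We detect it by making the frequency complex and applying the maximum principle, in the spirit of Herman's method [20].

Suppose (b) is false. Then there is a sequence of problems with $\rho\le1$ and $M^5/V^2=M^3/b^2\to\infty$. Part (c) gives $M<4b$, so $b\to\infty$. All limits below refer to this sequence.

Let $P$ be the largest power of two not exceeding $\min(M,b^{0.7})$. Let $J$ be the integer nearest to $P^2/(\pi^2b)$, and put $\varepsilon=J/P$. Since $P^3/b^2\to\infty$, we have $J\to\infty$ and

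$$\frac1P=o(\varepsilon^2),\quad\varepsilon\log J\to0,\quad\frac{M\varepsilon^2}P\to0,\quad J^2=o(b),\quad Jb=o(V).\tag{13}$$

For complex $\delta$, let $\mathcal T(\delta)$ be the matrix of one pass of (10), in dimension $J$, with $d_k=0$ and

$$\omega=\frac{\pi+\varepsilon^2\delta}{P}.$$

This matrix is a polynomial in $\delta$.

On a bounded real interval, $q(\delta)=\omega^{-2}$ equals $P^2/\pi^2+O(J^2)$, and $|q'(\delta)|\asymp J^2$. Call $\delta$ a *node* if $q(\delta)$ is an integer. Consecutive nodes are $O(J^{-2})$ apart. By (13), a node satisfies $|q-Jb|<b$ and $q\le V$, so Lemma 2 supplies an actual block of dimension $J$. Hence $\mathcal T(\delta)$ has spectral radius at most one at every node of the interval.

*Lemma 6:* Uniformly for bounded complex $\delta$, each of the $M/P$ windows of length $P$ has matrix $-\big(I+\varepsilon^2N(\delta)+o(\varepsilon^2)\big)$. In a fixed orthonormal basis,

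$$N(\delta)=\begin{pmatrix}i\delta I+K_+&B\\B^*&-i\delta I+K_-\end{pmatrix}.$$

The matrices $K_\pm$ and $B$ have bounded norms and do not depend on $\delta$. The matrices $K_\pm$ are skew-Hermitian, and $\|B\|_F^2\ge c_0J$ for an absolute constant $c_0>0$.

*Proof:* See Appendix D. ∎

Fix $\tau\ge1$. By (13), there are even integers $n$ with $nM\varepsilon^2/P\to\tau$. Then $\mathcal T(\delta)^n=e^{\tau N(\delta)}+o(1)$ on bounded sets. Define

$$F(\delta)=e^{i\tau J\delta}\det\big(I+\mathcal T(\delta)^n\big).$$

We estimate this entire function on the half-disk $|\delta|\le R_0$, $\operatorname{Im}\delta\ge0$, for a large constant $R_0$.

*1) The real segment:* At the nodes, $|F|\le4^J$. On $|\delta|\le R_0+2$ we have $|F|\le L^J$, for some $L\ge1$ depending on $\tau$ and $R_0$. Put $\ell=1/(2L)$. Given real $\delta$ with $|\delta|\le R_0$, for large $J$ there are nodes $\delta_1,\dots,\delta_J$ with

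$$|\delta_j-\delta-j\ell/J|\le\ell/(4J).$$

The $j$th Lagrange basis polynomial for these nodes has modulus at most $\prod_{l\ne j}4l/|l-j|\le4^J\binom Jj$ at $\delta$. The interpolant of $F$ is therefore at most $32^J$ there. By Cauchy's estimate for $F^{(J)}$, the interpolation error is at most $(2\ell)^JL^J=1$. Thus

$$|F(\delta)|\le33^J\qquad(-R_0\le\delta\le R_0).\tag{14}$$

*2) The semicircle:* When $|\delta|$ exceeds an absolute constant, the equation

$$2i\delta X=-B-K_+X+XK_-+XB^*X$$

has a solution $X=-B/(2i\delta)+O(|\delta|^{-2})$, by contraction. The graph $\{(Xa,a)\}$ is invariant under $N(\delta)$. The same argument gives an invariant graph over the first component. A similarity $I+O(1/|\delta|)$ therefore brings $N(\delta)$ to $\operatorname{diag}(N_+,N_-)$, where

$$N_+=i\delta I+K_++O(|\delta|^{-1}),\qquad N_-=-i\delta I+K_--\frac{B^*B}{2i\delta}+O(|\delta|^{-2}).\tag{15}$$

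Since $K_\pm$ are skew-Hermitian, $\|e^{\tau N_\pm}\|\le\exp(\mp\tau\operatorname{Im}\delta+C\tau/|\delta|)$. Hadamard's inequality in this basis gives

$$|F(\delta)|\le9^Je^{2C\tau J/R_0}\qquad(|\delta|=R_0,\ \operatorname{Im}\delta\ge0).\tag{16}$$

*3) An interior point:* Let $\delta=iy$, with $y$ a large absolute constant. By (15) and Lemma 6,

$$\operatorname{Re}\operatorname{tr}N_-\ge J\Big(y+\frac{c_0}{2y}-\frac C{y^2}\Big)\ge J(y+c_1)$$

for an absolute constant $c_1>0$. Both $e^{\tau N_+}$ and $e^{-\tau N_-}$ have norm at most $1/4$. After the similarity, $I+\mathcal T^n$ is therefore $\operatorname{diag}(I,e^{\tau N_-})$ times a matrix within $1/2$ of the identity. Hence

$$|F(iy)|\ge4^{-J}e^{c_1\tau J}.\tag{17}$$

Choose $R_0>y$ with $2C/R_0\le c_1/2$, and then $\tau\ge1$ with $e^{c_1\tau/2}>132$. The lower bound (17) exceeds both (14) and (16), which contradicts the maximum principle. This proves (b) and completes Theorem 2. ∎

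## VI. Conclusion and Discussion

In the parallel-beam model (1), the subset order changes the exponent of the number of subsets that momentum tolerates: $1/3$ for sequential access, $2/5$ for bit reversal, and $1/2$ for orders of golden type. The last two orders have the same bound $\Delta=O(J)$ on accumulated imbalance. They differ in how one window relates to the next. A constant stride repeats the same small rotation, which can be included in a conserved energy. Bit reversal varies that rotation, and the variation can resonate with the momentum.

The results have several limitations. They do not cover general statistical weights, fan-beam or helical geometry, edge-preserving penalties, or nonnegativity. Instability is proved in the sense of Lemma 1(b), and we do not identify which unperturbed initial images diverge. The noise constant in (7) depends on $V$. The constants in the stability conditions are not optimized, so the gain at clinical sizes remains to be measured. Such a test requires changing only the list of subset indices in an existing implementation.

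## Appendix A: Proof of Lemma 3

It suffices to take $\nu=1$. For $\nu<1$, multiply $E_k$ by $\nu$ and increase $\Delta'$ by $\Delta$.

*1) Parts (a) and (b):* Let $Q=M$ in (a), and let $Q$ be the least power of two with $Q\ge J$ in (b). Divide time into consecutive *sweeps* of $Q$ steps. In each sweep the points $\psi_k$ form a shifted grid of spacing $1/Q$. The matrix $Z$ with columns $w_k$ from that sweep therefore satisfies $ZZ^*=QI$. Consequently $E_k=\sum_{l<k}(G_l-I)$ vanishes at the start of each sweep, and $\|E_k\|\le Q$.

Let $L$ be the strictly lower triangular part of $Z^*Z$. We use the standard dyadic bound for triangular truncation; compare [22]. Halve the index set recursively $\lceil\log_2J\rceil$ times. At each level the off-diagonal blocks occupy disjoint rows and columns, so they contribute norm at most $Q$. The remaining diagonal blocks have size at most $2Q/J$ and entries of modulus at most $J$. Hence $\|L\|=O(Q\log2J)$.

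Numbering a sweep from zero, we have

$$G_kE_k=\sum_{l<k}w_kL_{kl}w_l^*-kG_k.$$

The sum over any part of a sweep thus has norm at most $Q\|L\|+Q^2$. An interval $\mathcal I$ meets at most $|\mathcal I|/Q+2$ sweeps, which proves (9).

*2) Part (c):* Put $\alpha=g/M$. Let $E$ have zero diagonal and off-diagonal entries $1/(e((j-j')\alpha)-1)$. Then $E_k=U(k\alpha)EU(k\alpha)^*$ is Hermitian and $E_{k+1}-E_k=G_k-I$.

The Montgomery–Vaughan inequality [21] states that, for real $a_j$ separated by at least $\gamma$ modulo one, the matrix with zero diagonal and entries $1/\sin\pi(a_j-a_{j'})$ has norm at most $1/\gamma$. The points $j\alpha$, $0\le j<J$, are separated by $\kappa/J$. Since $1/(e(t)-1)=e(-t/2)/(2i\sin\pi t)$, we obtain $\|E_k\|\le J/\kappa=\Delta$.

Next, $G_kE_k=G_k\operatorname{diag}(E\mathbf1)^*$ and $\|\sum_{k\in\mathcal I}G_k\|\le|\mathcal I|+2\Delta$. It remains to bound the entries of $E\mathbf 1$. Because $1/(e(t)-1)=-\frac12-\frac i2\cot\pi t$, it suffices to show that

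$$S(N)\triangleq\sum_{l=1}^N\cot(\pi l\alpha)=O(N/\kappa^2)\qquad(1\le N<M).\tag{18}$$

This type of estimate is classical, and we include a proof. Choose a reduced fraction $a/Q$ with $Q\le N$ and $|Q\alpha-a|<1/N$. By (3), $Q\ge\kappa N$. Modulo one, the points $l\alpha$ with $N-Q<l\le N$ can be matched to the points $r/Q$, $-Q/2<r\le Q/2$, with errors at most $2/Q$.

Terms with $|r|\le3$ contribute $O(N/\kappa)$, by (3). Every other term differs from $\cot(\pi r/Q)$ by $O(Q/r^2)$, and these cotangents sum to zero. Hence $|S(N)-S(N-Q)|=O(N/\kappa)=O(Q/\kappa^2)$. Repeating this step until $N=0$ proves (18). ∎

## Appendix B: Proof of Lemma 4

Use the coordinates $(u_k,\tilde p_k)$, where $\tilde p_k=p_k+\omega E_ku_k$. This change and its inverse are $I+O(|\omega|\Delta)$. Writing $E=E_{k+1}$, the undamped step becomes

$$\begin{pmatrix}I-\omega^2(I+E)&\omega I\\-\omega I-\omega^3E(I+E)&I+\omega^2E\end{pmatrix}=e^{\omega\Omega}+\begin{pmatrix}-\omega^2E&0\\-\omega^3E^2&\omega^2E\end{pmatrix}+O(|\omega|^2).\tag{19}$$

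Damping subtracts $D_kp_k$ from $\tilde p_k$, where $D_k=\omega^2G_k+d_k(I-\omega^2G_k)=O(\eta|\omega|)$. Undamped steps thus differ from $e^{\omega\Omega}$ by $O(|\omega|^2\Delta)$, and damped steps by $O(\eta|\omega|)$. Multiplying at most $4/|\omega|$ of them proves the estimates for the partial products and for $T_0$.

Let $L_k$ map a velocity inserted before step $k$ to the final state under the undamped steps, in the new coordinates. Regard the damped solution $u_k,p_k,\tilde p_k$ as linear maps of the initial state. Then

$$L_k=e^{P\omega\Omega}\xi_k+O(\eta),\qquad\tilde p_k=\xi_k^\top+O(\eta).$$

Each of $L_k,u_k,\tilde p_k$ is bounded and has increments $O(|\omega|)$, hence total variation $O(1)$. By variation of constants, the undamped product minus the damped product equals

$$\sum_kL_kD_kp_k=\sum_kL_k\Big[\omega^2\tilde p_k+d_k(I-\omega^2G_k)p_k+\omega^2(G_k-I)\tilde p_k-\omega^3G_kE_ku_k\Big].$$

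The first two terms sum to $e^{P\omega\Omega}\Gamma+O(\eta\sigma)$. Summation by parts and (9) bound the last two by $O(|\omega|^2\Delta)$ and $O(|\omega|^3\Delta'(P+\Delta))$. Both are $O(\eta|\omega|)$, and $|\omega|\le\sigma$. Returning to the original coordinates changes the difference by $O(\eta\sigma)$, which gives (11). ∎

## Appendix C: Proof of Lemma 5

We choose absolute constants in this order: $\eta$ small, $K$ large, and $\eta_0\le\eta$ small. Let $k_0$ be the first multiple of $P$ with $k_0\ge K/\omega$.

*1) Early iterations:* Put $H_k'=\omega^2G_k$, $v_0=x_0$, and $v_{k+1}=x_k+t_k(x_{k+1}-x_k)$. The recursion becomes

$$x_{k+1}=(I-H'_k)z_k,\quad v_{k+1}=v_k-t_kH'_kz_k,\quad t_{k+1}z_{k+1}=(t_{k+1}-1)x_{k+1}+v_{k+1}.$$

Let $a_k=\max_{l\le k}\|v_l\|$. Since $0\preceq H'_k\preceq I$, induction gives $\|x_k\|,\|z_k\|\le a_k$.

For $k\le k_0$ and small $\eta_0$, we have $t_{k+1}\omega^2\Delta\le1/6$, and hence $t_{k+1}\|H'_k\|\le1/2$. It follows that $\|t_{k+1}z_{k+1}-t_kz_k\|\le3a_k$. The vector $\tilde v_k=v_k+\omega^2t_kE_kz_k$ satisfies

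$$\tilde v_{k+1}-\tilde v_k=-\omega^2t_kz_k+\omega^2E_{k+1}(t_{k+1}z_{k+1}-t_kz_k).$$

The right side has norm $O(K\omega)a_k$, and $a_k\le2\max_{l\le k}\|\tilde v_l\|$. Gronwall's inequality gives $a_{k_0}\le C\|x_0\|$. This proves the required bound for $k\le k_0$. Since $p_{k+1}=(v_{k+1}-x_k)/t_k$, it also gives

$$\|s_{k_0}\|\le C\omega\|x_0\|.\tag{20}$$

*2) A conserved energy:* In case (B), put $U=I$. Let $T_0$ be the undamped matrix of the first window. The matrix $S=U^*T_0$ is symplectic, so

$$\mathcal E=\frac{\Omega^*S+S^*\Omega}{2\sin P\omega}$$

is Hermitian and satisfies $S^*\mathcal ES=\mathcal E$. By (11),

$$\mathcal E=I+O(\omega\Delta+\|U-I\|).$$

Put $\mathcal E_r=U_r\mathcal EU_r^*$. Window $r$ has undamped matrix $S_r=U_rT_0U_r^*$, and

$$S_r^*\mathcal E_{r+1}S_r=\mathcal E_r+O(\eta\omega).\tag{21}$$

In case (A) the error in (21) is zero. In case (B) it comes from conjugating $\mathcal E-I=O(\omega\Delta)$ by $U_r^*U_{r+1}=I+O(\eta/\Delta)$.

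*3) Later iterations:* Consider eight windows, of total length $N=8P$, starting at a multiple $k\ge k_0$ of $P$. For large $K$, throughout these windows,

$$2.9/k\le d_l\le3.1/k\le\eta\omega.$$

By (11) and (21), a window with initial state $s$ changes the energy $s^*\mathcal E_rs$ by $-2s^*\Gamma s+O(\eta\sigma)\|s\|^2$. Lemma 4 also gives $s_{k+l}=(e^{l\omega\Omega}+O(\eta))s_k$ for $l\le N$. The total change is therefore

$$-2\sum_{l<N}(\omega^2+d_{k+l})\|\xi_l^\top s_k\|^2+O(\eta)N(\omega^2+1/k)\|s_k\|^2.$$

Summing a geometric series gives $2\sum_{l<N}\xi_l\xi_l^\top\succeq(N-1/\sin\omega)I\succeq0.87NI$. For small $\eta$, the energy is thus multiplied by at most

$$1-N\Big(\frac{\omega^2}2+\frac2k\Big)\le e^{-N\omega^2/2}\Big(\frac k{k+N}\Big)^2.$$

The energy is comparable to $\|s\|^2$, and partial windows have bounded matrices. Hence $\|s_k\|^2\le C(k_0/k)^2\|s_{k_0}\|^2$ for all $k\ge k_0$. Together with (20), this proves the rate.

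When $d_k=0$, the same calculation applies from time zero to any initial state and gives the factor $e^{-N\omega^2/2}$. ∎

## Appendix D: Proof of Lemma 6

By (12), every window is conjugate to the first by a matrix $I+O(\varepsilon)$. Such a conjugation changes $-I+O(\varepsilon^2)$ by $O(\varepsilon^3)$, so it suffices to treat the first window. By Lemma 3 and (13), $|\omega|\Delta'\to0$. Lemma 4 then gives $T=T_0+O(1/P)=T_0+o(\varepsilon^2)$.

*1) Averaging:* Let $E_k^\circ=\sum_{l<k}(G_l-I)$, and subtract its mean over the window to obtain $E_k$. Then $E_P=E_0$ and $\|E_k\|=O(J)$. With the sweep length $Q<2J$ of Appendix A,

$$E^\circ_{rQ+l}=U(\psi_r/Q)\,E_l^\circ\,U(\psi_r/Q)^*\qquad(0\le l<Q).$$

As a function of $\psi_r\in[0,1]$, the right side has norm and Lipschitz constant $O(J)$. The points $\psi_r$ are the initial terms of the van der Corput sequence, which is equidistributed, and $P/Q\to\infty$. Therefore, uniformly for $k\le P$,

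$$\sum_{l<k}E_l=o(PJ),\qquad\sum_{l<k}\big(E_l^2-\overline{E^2}\big)=o(PJ^2),\tag{22}$$

where the bar denotes the window mean. These estimates hold in operator norm, as one sees by testing against pairs of unit vectors.

Use the coordinates of Appendix B with these $E_k$. The coordinate change is the same matrix $I+O(\varepsilon)$ at both ends, so it does not affect the asserted expansion. By (19), the undamped product is $e^{P\omega\Omega}(I+X_{P-1})\cdots(I+X_0)$, where

$$X_k=e^{-k\omega\Omega}\begin{pmatrix}-\omega^2E_{k+1}&0\\-\omega^3E_{k+1}^2&\omega^2E_{k+1}\end{pmatrix}e^{k\omega\Omega}+O(P^{-2}).\tag{23}$$

Here $\sum\|X_k\|=O(\varepsilon)$. By (22) and summation by parts, every partial sum of the $X_k$ is $o(\varepsilon)$. If $\Phi_k$ is the product of the first $k$ factors $I+X_l$, then

$$\Phi_P-I-\sum_kX_k=\sum_l\Big(\sum_{k>l}X_k\Big)X_l\Phi_l=o(\varepsilon^2).$$

Let $Y$ be the sum of the displayed terms in (23), evaluated at $\omega_0=\pi/P$. Replacing $\omega$ by $\omega_0$ costs $O(\varepsilon^3)$, so

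$$T_0=-e^{\varepsilon^2\delta\Omega}\big(I+Y+o(\varepsilon^2)\big).\tag{24}$$

In the basis $(1,\pm i)/\sqrt2$ we have $\Omega=\operatorname{diag}(iI,-iI)$. Since $\Omega Y$ is Hermitian,

$$Y=\varepsilon^2\begin{pmatrix}K_+&B\\B^*&K_-\end{pmatrix}$$

with $K_\pm$ skew-Hermitian. Only the terms $\omega_0^3E_{k+1}^2$ contribute to the diagonal blocks, so $\|K_\pm\|=O(1)$. The off-diagonal block is

$$\varepsilon^2B=\sum_{k<P}e(-k/P)\Big(-\omega_0^2E_{k+1}+\frac i2\omega_0^3E_{k+1}^2\Big).\tag{25}$$

By (22), the second term sums to $o(\varepsilon^2)$. In the first term, pair $k$ with $k+P/2$. Their phases are opposite, and $E^\circ_{k+1+P/2}=U(1/P)E^\circ_{k+1}U(1/P)^*$ differs from $E^\circ_{k+1}$ by $O(J^2/P)$. Hence $\|B\|=O(1)$, and (24) has the required form.

*2) The surviving resonance:* Put $\hat G=P^{-1}\sum_{k<P}e(-k/P)G_k$. Summation by parts in (25) gives

$$\varepsilon^2B=-\frac{\omega_0^2P}{1-e(-1/P)}\,\hat G+o(\varepsilon^2),$$

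and the scalar factor has modulus tending to $\pi/2$.

Write $P=2^h$ and choose $d=2^a$ with $J/4<d\le J/2$. The sum defining $\hat G$ factors over the binary digits of $k$. Each entry with $j-j'=d$ has modulus

$$\prod_{r=0}^{h-1}\big|\cos\pi\big(2^{a-r-1}-2^{r-h}\big)\big|.$$

The factors $r=a$ and $r=h-1$ both equal $\sin(\pi d/P)$. We bound the others using $\prod_{l\ge2}\cos(\pi2^{-l})=2/\pi$. The factors with $r<a$ have product at least $2/\pi$. For $a<r<h-1$, both powers of two lie in $(0,1/4]$, so the factor is at least $\cos(\pi2^{a-r-1})\cos(\pi2^{r-h})$. These factors have product at least $(2/\pi)^2$.

Thus at least $J/2$ entries of $\hat G$ have modulus at least a constant times $\varepsilon^2$. An operator norm error $o(\varepsilon^2)$ has Frobenius norm $o(\sqrt J\,\varepsilon^2)$. Therefore $\|B\|_F^2\ge c_0J$. ∎
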